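# How Conservative Must Variance Estimators Be in Switchback Experiments with Finite-order Carryover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Switchback experiments are commonly analyzed with variance estimators that are too large by construction. Zeng et al. (2026) use such an estimator for their sequentially-rerandomized design and ask for a sharper one. We determine how much sharper an estimator can be when the number of units $N$ is fixed, the number of periods $T$ grows, and carryover has a known finite order $m$. We consider linear point estimators with a lagged unbiasedness property, under adaptive designs with pairwise overlap.

For stationary Gaussian potential outcomes, we prove a lower bound on the amount by which any conservative estimator overstates $T$ times the variance. A single estimator attains this bound and remains conservative for all fixed outcomes with bounded empirical fourth moments. In a Gaussian model with independent units and first-order carryover, the estimator of Zeng et al. cannot be improved exactly when the baseline noise reaches an explicit threshold. Below the threshold, its excess can be an arbitrarily large multiple of the optimum.

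We also find the exact minimax excess over fixed outcomes. Suppose the difference and the sum of the treated and control outcomes have standard deviations over time at most $\delta$ and $\sigma$, with $0<\delta<\sigma$. The minimax excess is $\delta^2/N$ without carryover, but it is of order $m\,\sigma^{2/3}\delta^{4/3}/N$ for every $m\ge1$.

## 1 Introduction

Platforms often evaluate a policy by switching it on and off in a small number of markets over many periods. The decision to launch then rests on a confidence interval, so a more precise design helps only to the extent that the reported standard error reflects the gain. Sequentially-Rerandomized Switchback Experiments (SRSB; Zeng et al., 2026) illustrate the issue. The design lowers variance by balancing lagged outcomes, but it is analyzed with a conservative, prediction-based variance estimator. Its authors leave the construction of a sharper estimator open.

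Three features make it unclear how much can be gained. First, the variance involves products of potential outcomes that are never observed together. Second, the same units are observed repeatedly, so serial dependence carries indirect information about these products. Third, carryover removes some of that information, because a unit cannot be fully treated in one period and fully untreated in the next.

We resolve the question for fixed $N$ and $T\to\infty$, for a class of designs and linear point estimators that includes SRSB. We call the amount by which an estimator overstates the scaled variance its *excess*. For stationary Gaussian outcomes with spectral density $F$, the smallest possible excess is the value $G(F)$ of a convex program. Within the class, this value depends on neither the design nor the point estimator, so better balancing does not reduce it. One estimator attains it without knowing $F$. The same quantity also enters a lower bound on the length of any valid confidence interval, under any design.

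We then compute $G(F)$ in several settings. In a model with independent units, the prediction-based estimator pays the spectral density of the treatment effects at frequency zero. Without carryover, only the minimum of that density needs to be paid. With one period of carryover and enough baseline noise, the entire improvement disappears. Carryover also changes the worst-case dependence on effect heterogeneity from $\delta^2$ to $\delta^{4/3}$, and we obtain the exact constant.

Our work draws on two literatures. The first concerns conservative variance estimation and begins with Neyman (1923). Robins (1988) and Aronow et al. (2014) give bounds that are sharp given the marginal outcome distributions of a single-period experiment. Conservative estimators are available under interference (Aronow and Samii, 2017; Park and Wager, 2026) and for experiments over time (Bojinov and Shephard, 2019; Bojinov et al., 2023). The second literature extracts the largest possible noise component from a covariance structure. That component is white in Pisarenko (1973), a moving average in Georgiou (2006), and diagonal in minimum trace factor analysis (Shapiro, 1982). Our program has a similar form, except that the component it removes need not be positive semidefinite. This difference produces the exponent $4/3$.

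The closest work is Harshaw et al. (2021), who select a variance bound by convex optimization over estimable quadratic forms, using the experimenter's prior knowledge. Our program is a stationary analogue of the dual of theirs with a linear objective. Their optimality results compare quadratic bounds under a fixed assignment distribution. We compare all functions of the data, allow assignments to depend on past outcomes, and learn the best bound from the experiment itself. Recent minimax results for switchbacks (Hu, 2026) and networks (Kandiros et al., 2026; Karwa and Airoldi, 2026) concern the error of the point estimator. We know of no earlier version of the noise threshold or of the $4/3$ law.

Section 2 gives the setup. Section 3 presents the lower bounds and the matching estimator. Section 4 examines the prediction-based estimator, and Section 5 solves the minimax problem. All proofs are in the appendix.

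## 2 Setup & Assumptions

### 2.1 Outcomes, Designs and Point Estimators

We assume no anticipation, no spillover, and carryover of order at most $m$, where $m$ is known. For $h\in\{0,1\}^{m+1}$, let $Y_{i,t}(h)$ be the outcome of unit $i$ at time $t$ when $(W_{i,t-m},\dots,W_{i,t})=h$. The experiment starts at time $1-m$, all earlier treatments are zero, and periods $1,\dots,T$ are analyzed. The effects of interest are

$$
\tau_{i,t}=Y_{i,t}(\mathbf 1)-Y_{i,t}(\mathbf 0),\qquad \tau_t=\frac1N\sum_{i=1}^N\tau_{i,t},\qquad \bar\tau=\frac1T\sum_{t=1}^T\tau_t .
$$

Stack all potential outcomes and covariates of period $t$ in a vector $y_t\in\mathbb R^D$. Then $\tau_t=c^\top y_t$ for a fixed vector $c$. Covariates do not depend on treatment and are always observed. We call $\mathcal Y=(y_t)$ a *schedule*, and we call it *admissible* if $\sup_T T^{-1}\sum_{t=1}^T\|y_t\|^4<\infty$.

A design is a known rule that draws each period's assignment using the data observed so far. For a fixed schedule, let $\mathcal F_t$ be generated by the assignments through time $t$.

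**Assumption 1 (Lagged unbiasedness).** The point estimator is $\hat\tau=T^{-1}\sum_{t=1}^T\hat\tau_t$ with $\hat\tau_t=u_t^\top y_t$. The weights $u_t$ are uniformly bounded functions of the data through time $t$, and they vanish at unobserved entries. For a fixed integer $r\ge m$ and every schedule, $\mathbb E[u_t\mid\mathcal F_{t-r-1}]=c$.

**Assumption 2 (Pairwise overlap).** There is a constant $\eta>0$ such that, given $\mathcal F_{t-1}$, any one or two units receive any specified treatments at time $t$ with probability at least $\eta$.

SRSB treats each unit with conditional probability $1/2$. Its difference in means therefore satisfies Assumption 1 with $r=m=0$, and its contrast of "stay" groups does so with $r=m=1$. SRSB also stops after at most $n$ candidate draws, so each possible candidate is implemented with probability at least $2^{-Nn}$. Assumption 2 thus holds for unblocked SRSB when $N\ge4$ and for blocked SRSB when $N\ge8$.

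Throughout, we refer to the April 2026 version of Zeng et al. Their December revision uses a Hájek estimator, which we do not analyze separately. Theorem 3 below applies to intervals built from either estimator.

### 2.2 Conservative Variance Estimators

Write $e_t=\hat\tau_t-\tau_t$. With sums over $1\le s,t\le T$, define

$$
R_T=\frac1T\sum_{|s-t|\le r}e_se_t,\qquad
U_T=\frac1T\sum_{|s-t|\le r}\hat\tau_s\hat\tau_t,\qquad
\kappa_T=\frac1T\sum_{|s-t|\le r}\tau_s\tau_t .
$$

The *realized variance* $R_T$ has expectation $T\operatorname{Var}(\hat\tau)$, and $U_T$ is observable.

To relate $R_T$ to the target of Zeng et al., take a block length $b$ and set $J=\lceil T/b\rceil$. Let $t_j=(j-1)b+1$ for $j\le J$, let $t_{J+1}=T+1$, and let $I_j=\{t_j+1,\dots,t_{j+1}-1\}$. Their predictable variance is

$$
V_J^2=\sum_{j=1}^J\mathbb E\Big[\Big(\sum_{t\in I_j}e_t\Big)^2\,\Big|\,\mathcal F_{t_j-1}\Big].
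$$

**Lemma 1.** Under Assumption 1, the following hold for every admissible schedule.

(a) $U_T=R_T+\kappa_T+o_P(1)$.

(b) If $r\le1$, $b\to\infty$ and $b/T\to0$, then $\mathbb E|R_T-V_J^2/T|\to0$.

Under their stability condition $V_J^2/\mathbb E V_J^2\xrightarrow{P}1$, it follows that $R_T=T\operatorname{Var}(\hat\tau)+o_P(1)$. Taking $R_T$ as the target lets us work without that condition.

**Definition 1.** A statistic $\hat v_T$ is *conservative* if $\mathbb P(\hat v_T<R_T-\epsilon)\to0$ for every $\epsilon>0$ and every admissible schedule. Its *excess* is $\hat v_T-R_T$.

This requirement is design-based. We use random schedules only to measure the performance of estimators that meet it.

### 2.3 Conflicts and Spectra

Two entries of a schedule *conflict* if they are potential outcomes of the same unit that require different treatments in some period. No assignment path reveals both. Conflicting entries are at most $m$ periods apart. In particular, $Y_{i,s}(\mathbf 1)$ conflicts with $Y_{i,t}(\mathbf 0)$ exactly when $|s-t|\le m$.

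Let $\mathcal C$ be the space of functions $C(\omega)=\sum_{|k|\le m}C_ke^{-\mathrm ik\omega}$ whose coefficients are real $D\times D$ matrices with $C_{-k}=C_k^\top$ and

$$
(C_k)_{aa'}=0\quad\text{unless } y_{t+k,a}\text{ conflicts with }y_{t,a'} .
$$

These are the changes to the second moments that affect only pairs never observed together.

Write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. We normalize the spectral density $F$ of a stationary process by $\operatorname{Cov}(y_{t+k},y_t)=\langle e^{\mathrm ik\omega}F\rangle$.

Fixed schedules also have spectra. For $k\ge 0$, put

$$
\Gamma_T(k)=\frac1T\sum_{t=1}^{T-k}y_{t+k}y_t^\top,\qquad \Gamma_T(-k)=\Gamma_T(k)^\top .
$$

This sequence is positive semidefinite, since its block Toeplitz matrices are Gram matrices of shifts of the zero-padded schedule. For an admissible schedule, every sequence of horizons has a subsequence along which all the $\Gamma_T(k)$ converge. By Herglotz's theorem, the limits equal $\int e^{\mathrm ik\omega}\mu(d\omega)$ for a positive semidefinite matrix measure $\mu$.

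The *spectrum* along that subsequence is the density $F$ of the absolutely continuous part of $\mu$, taken with respect to $d\omega/2\pi$. For a stationary ergodic process with a spectral density, the two notions agree almost surely.

## 3 A Sharp Bound on the Excess

The central quantity of the paper is

$$
G(F)=\sup\big\{c^\top C(0)\,c:\ C\in\mathcal C,\ \ F(\omega)-C(\omega)\succeq0\text{ for almost every }\omega\big\}. \tag{1}
$$

It is nonnegative because $C=0$ is feasible. It is finite because $C_0$ has zero diagonal, so the Fourier coefficients of a feasible $F-C$ are bounded by the largest diagonal entry of $\langle F\rangle$.

### 3.1 The Lower Bound

**Theorem 1.** Let the schedule be a stationary Gaussian process with any mean and spectral density $F$. Unless conditioned on $\mathcal Y$, probabilities and expectations are over both the schedule and the assignments.

(a) Under Assumption 1, every conservative estimator satisfies
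$$
\mathbb P\big(\hat v_T-R_T<G(F)-\epsilon\big)\to0\qquad\text{for all }\epsilon>0 .
$$

(b) Take any design and any square-integrable estimator $\hat\tau$. Suppose that, for every admissible schedule, $\hat\tau$ is unbiased and $\hat v_T\ge0$ satisfies $\mathbb E[\hat v_T\mid\mathcal Y]\ge T\operatorname{Var}(\hat\tau\mid\mathcal Y)$. Then
$$
\liminf_{T\to\infty}\ \mathbb E\big[\hat v_T-T\operatorname{Var}(\hat\tau\mid\mathcal Y)\big]\ge G(F).
$$

The reason is that Gaussian schedules with spectra $F$ and $F-C$ generate the same data distribution under every adaptive design. The total variance of $\hat\tau$ is its mean randomization variance plus the variance of $\bar\tau$, a decomposition also used by Ding et al. (2017). Passing to $F-C$ lowers the second term and so raises the first. A conservative estimator must allow for the larger value.

### 3.2 An Estimator That Attains the Bound

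By Lemma 1(a), a lower bound on $\kappa_T$ gives an upper bound on $R_T$. We estimate every second moment that can be observed, and then minimize $\kappa_T$ over the remaining ones.

Suppose $k\ge0$ and that $y_{t+k,a}$ and $y_{t,a'}$ do not conflict. Observing both restricts the treatments of at most two units in at most $2m+2$ periods. Let $A_s$ be the event that the restrictions for period $s$ hold, and set

$$
\chi_{t,k,a,a'}=\prod_s\frac{I(A_s)}{\mathbb P(A_s\mid\mathcal F_{s-1})},\qquad
\widehat\Gamma_{aa'}(k)=\frac1T\sum_{t=1}^{T-k}\chi_{t,k,a,a'}\;y_{t+k,a}\,y_{t,a'} . \tag{2}
$$

The denominators are determined by the design and the observed data.

**Algorithm 1 (Variance estimation by spectral completion).**

1. Set $L=\max\{r,\lceil T^{1/4}\rceil\}$ and $\epsilon_T=T^{-1/8}$. Compute (2) for all non-conflicting pairs with $0\le k\le L$.
2. Let $\mathcal K_T$ be the set of real sequences $(\Gamma(k))_{|k|\le L}$ with $\Gamma(-k)=\Gamma(k)^\top$ that satisfy two conditions. The matrix $[\Gamma(s-t)]_{0\le s,t\le L}$ is positive semidefinite, and $|\Gamma_{aa'}(k)-\widehat\Gamma_{aa'}(k)|\le\epsilon_T$ for all pairs from Step 1.
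3. Return zero if $\mathcal K_T$ is empty. Otherwise return
$$
\hat v_T^*=U_T-\min_{\Gamma\in\mathcal K_T}\sum_{|k|\le r}c^\top\Gamma(k)\,c .
$$

Step 3 is a semidefinite program with a matrix of order $D(L+1)$.

**Theorem 2.** Under Assumptions 1 and 2, $\hat v_T^*$ is conservative. If an admissible schedule has spectrum $F$ along a sequence of horizons, then along that sequence
$$
\hat v_T^*-R_T\le G(F)+o_P(1).
$$
For a stationary Gaussian schedule with spectral density $F$, the excess converges in probability to $G(F)$.

The upper bound needs neither Gaussianity nor a stochastic model. Unit-specific constants and exactly periodic patterns contribute only atoms to the spectral measure, so they add nothing to the limiting excess.

### 3.3 Confidence Intervals Under Other Designs

One might hope to avoid the cost $G(F)$ by changing the design or by giving up Wald intervals. To assess this, we compare with an analyst who knows the distribution of the schedule.

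Let $y_t=\vartheta+\xi_t$, where $\vartheta\sim N(0,I_D)$ is independent of a centered stationary Gaussian process $\xi$ with bounded spectral density $F$. Define

$$
V^*=\liminf_{T\to\infty}\ T\inf\mathbb E(\tilde\tau-\bar\tau)^2 .
$$

The infimum is over all designs and all estimators $\tilde\tau$. They may use $F$ and need not be unbiased.

**Theorem 3.** Let $\mathrm{CI}_T$ be intervals computed under any sequence of designs. Suppose $\liminf_T\mathbb P(\bar\tau\in\mathrm{CI}_T)\ge1-\alpha$ for every admissible schedule. Then, for the Gaussian schedule just described,
$$
\liminf_{T\to\infty}\sqrt T\;\mathbb E|\mathrm{CI}_T|\ \ge\ 2z_{1-\alpha/2}\sqrt{V^*+G(F)} .
$$

Thus $G(F)$ is added even to the best error available to an analyst who knows the model.

## 4 When Can the Prediction-based Estimator Be Improved?

In our scaling, the estimator of Zeng et al. is

$$
\hat v_T^{\mathrm{pred}}=\frac1T\sum_{j=1}^J\Big(\sum_{t\in I_j}\hat\tau_t-M_j\Big)^2,\qquad M_j=\frac{|I_j|}{t_j-1}\sum_{t=1}^{t_j-1}\hat\tau_t ,
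$$

where we set $M_1=0$.

**Proposition 1.** Suppose Assumption 1 holds with $r\le1$, and the schedule is stationary with continuous spectral density $F$. If $b\to\infty$ and $b^2/T\to0$, then
$$
\mathbb E[\hat v_T^{\mathrm{pred}}-R_T]\to c^\top F(0)\,c .
$$

For continuous $F$, (1) gives $G(F)\le c^\top F(0)c$. At a Gaussian schedule, Theorems 1 and 2 therefore show that this limiting excess can be reduced exactly when the inequality is strict.

### 4.1 Noisy Outcomes

We first consider the case where outcome noise is large relative to the variation in effects. Add to all potential outcomes of unit $i$ at time $t$ a common noise term of variance $\lambda$. The noise terms are independent across $(i,t)$ and independent of the schedule. Call the resulting spectral density $F_\lambda$. Let $\Omega(\omega)$ be the $N\times N$ spectral density of $(\tau_{1,t},\dots,\tau_{N,t})$, which the noise does not change.

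**Theorem 4.** Suppose $F$ is continuous. Suppose also that the covariates, if there are any, have a positive definite spectral density and are uncorrelated with the effects $\tau_{i,t}$ at all lags. Then
$$
\lim_{\lambda\to\infty}G(F_\lambda)=\frac1{N^2}\sup\big\{\operatorname{tr}\Lambda:\ \Lambda\text{ is real and diagonal},\ \Lambda\preceq\Omega(\omega)\text{ for all }\omega\in\mathcal W\big\},
$$
where $\mathcal W=[-\pi,\pi]$ if $m=0$ and $\mathcal W=\{0\}$ if $m\ge1$.

Without carryover, every frequency can be used to tighten the variance estimate. Once carryover is allowed, only frequency zero remains useful in this limit. This is so even if the actual schedule has no carryover.

If $m\ge1$ and the effects are uncorrelated across units, the limit is $N^{-2}\operatorname{tr}\Omega(0)=c^\top F(0)c$. The room for improving on $\hat v_T^{\mathrm{pred}}$ then vanishes as the noise grows.

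### 4.2 An Exact Threshold

Let $\zeta_{i,t}=Y_{i,t}(\mathbf 1)+Y_{i,t}(\mathbf 0)$. Consider the model without covariates in which

$$
Y_{i,t}(h)=\tfrac12\zeta_{i,t}+\big(\bar h-\tfrac12\big)\tau_{i,t}, \tag{3}
$$

where $\bar h$ is the average of the entries of $h$. The $2N$ processes $\zeta_i$ and $\tau_i$ are independent, stationary and Gaussian. Their spectral densities are $g$ and $f$ respectively, and both are continuous.

**Theorem 5.** In model (3), suppose $g$ attains its minimum at $\pi$, and put $\nu=g(\pi)$. Then
$$
N\,G(F)=
\begin{cases}
\displaystyle\min_\omega f(\omega), & m=0,\\[2mm]
\displaystyle\inf_{0\le\omega<\pi}\frac{f(\omega)+\nu\sin^2(\omega/2)}{\cos^2(\omega/2)}, & m=1.
\end{cases}
$$
For $m=1$, $G(F)$ equals the prediction-based excess $f(0)/N$ if and only if
$$
\nu\ \ge\ \sup_{0<\omega<\pi}\frac{f(0)\cos^2(\omega/2)-f(\omega)}{\sin^2(\omega/2)} . \tag{4}
$$

The condition on $g$ holds for an AR(1) baseline with a nonnegative coefficient, with or without added white noise. The threshold in (4) is finite whenever $f$ is twice continuously differentiable.

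As an illustration, let the effects be AR(1) with variance one and coefficient $\rho\in(0,1)$. With $x=\sin^2(\omega/2)$,

$$
f=\frac{f(0)}{1+\beta x},\qquad f(0)=\frac{1+\rho}{1-\rho},\qquad\beta=\frac{4\rho}{(1-\rho)^2}.
$$

Since $f$ is convex in $x$, condition (4) becomes $\nu\ge(\beta-1)f(0)$. The table gives $N$ times the limiting excess at $\nu=25$, computed from these formulas.

| $\rho$ | Prediction-based, growing blocks | Optimal, $m=1$ | Optimal, $m=0$ |
|---|---|---|---|
| 0.50 | 3 | 3 | 0.33 |
| 0.80 | 9 | 3.21 | 0.11 |
| 0.95 | 39 | 1.64 | 0.03 |

As $\rho\to1$, the prediction-based excess diverges. Both optimal values tend to zero, because $f(\omega)\to0$ at every fixed $\omega\neq0$.

## 5 Worst-case Excess

We now return to fixed schedules. For $0<\delta<\sigma$, let $\mathcal S(\sigma,\delta)$ be the set of admissible schedules satisfying

$$
\limsup_{T\to\infty}\frac1{NT}\sum_{i,t}(\zeta_{i,t}-\bar\zeta_i)^2\le\sigma^2,\qquad
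\limsup_{T\to\infty}\frac1{NT}\sum_{i,t}(\tau_{i,t}-\bar\tau_i)^2\le\delta^2 .
$$

Here $\bar\zeta_i$ and $\bar\tau_i$ are averages over periods $1,\dots,T$. The *worst-case excess* of an estimator is the infimum of all $x$ such that $\mathbb P(\hat v_T-R_T>x)\to0$ for every schedule in $\mathcal S(\sigma,\delta)$.

Let $\mathcal P_m$ be the real cosine polynomials of degree at most $m$, and write $p_\pm=\max(\pm p,0)$. Define

$$
\Psi_m(\sigma,\delta)=\max\big\{p(0):\ p\in\mathcal P_m,\ \langle p_+\rangle\le\delta^2,\ \langle p_-\rangle\le\sigma^2\big\}. \tag{5}
$$

**Theorem 6.** Suppose Assumptions 1 and 2 hold and $0<\delta<\sigma$.

(a) The smallest worst-case excess of a conservative estimator is $\Psi_m(\sigma,\delta)/N$. The estimator $\hat v_T^*$ attains it for all $(\sigma,\delta)$ simultaneously. The value is unchanged if both Definition 1 and $\mathcal S(\sigma,\delta)$ are restricted to schedules with $\sup_t\|y_t\|<\infty$.

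(b) Without carryover, $\Psi_0=\delta^2$. With first-order carryover,
$$
\Psi_1=(\sigma^2-\delta^2)(\sec\theta-1),\quad\text{where }\theta\in(0,\pi/2)\text{ solves }\ \tan\theta-\theta=\frac{\pi\delta^2}{\sigma^2-\delta^2}.
$$
In particular, $\Psi_1\sim\frac12(3\pi)^{2/3}\sigma^{2/3}\delta^{4/3}$ as $\delta/\sigma\to0$.

(c) For every $m\ge1$,
$$
\tfrac1{12}\,m\,\sigma^{2/3}\delta^{4/3}\ \le\ \Psi_m\ \le\ 6\,m\,\sigma^{2/3}\delta^{4/3}.
$$

The case $m=0$ matches the familiar behavior of Neyman's estimator, whose excess is proportional to the variance of the effects. Under carryover, no conservative estimator has such a guarantee, whatever the constant of proportionality. At $\delta/\sigma=0.1$, one period of carryover raises the minimax excess by a factor of about $10.6$. This factor diverges as $\delta/\sigma\to0$.

The exponent can be read from the extremal polynomial for $m=1$, which near zero is approximately $\sigma^2(\theta^2-\omega^2)/2$. Its positive part has mass of order $\sigma^2\theta^3$, which must equal $\delta^2$. Its height is of order $\sigma^2\theta^2$, and the height determines the excess.

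## 6 Discussion

We have determined the smallest excess of a conservative variance estimator for switchback experiments satisfying Assumptions 1 and 2, both at each stationary Gaussian schedule with a spectral density and in the worst case over $\mathcal S(\sigma,\delta)$. For SRSB, the answer depends on the regime. In model (3) with first-order carryover, the prediction-based estimator leaves nothing to gain when (4) holds. When effects are highly persistent, almost all of its excess can be removed.

Several questions remain. Our results are asymptotic with $N$ fixed, and the weights in (2) can be large under strict rerandomization, so we make no claim about the finite-sample behavior of Algorithm 1. For non-Gaussian schedules, higher moments may allow an excess below $G(F)$. The bounded version of Theorem 6 lets the bound vary with the schedule, and we have not determined the value for a prescribed bound. Finally, we prove Theorem 3 only as a lower bound.

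## Appendix

Throughout, $K$ denotes a constant that does not depend on $T$. It may depend on the schedule or on its law.

### A Proof of Lemma 1

Suppose $Z_t$ is $\mathcal F_t$-measurable and $\mathbb E[Z_t\mid\mathcal F_{t-q}]=0$. Terms at least $q$ periods apart are then uncorrelated, so

$$
\mathbb E\Big(\sum_tZ_t\Big)^2\le2q\sum_t\mathbb EZ_t^2 . \tag{6}
$$

**Part (a).** Expanding $U_T$ gives

$$
U_T-R_T-\kappa_T=\frac2T\sum_te_t\sum_{s:\,|s-t|\le r}\tau_s .
$$

The inner sums are nonrandom, and $|e_t|\le K\|y_t\|$. By (6) with $q=r+1$ and admissibility, the right side has second moment $O(1/T)$.

**Part (b).** Let $\Xi_j=\sum_{s,t\in I_j,\,|s-t|\le r}e_se_t$. Products of errors in $I_j$ that are more than $r$ periods apart have conditional mean zero. Hence $V_J^2=\sum_j\mathbb E[\Xi_j\mid\mathcal F_{t_j-1}]$.

It follows that $\sum_j\Xi_j-V_J^2$ is a sum of martingale differences. Its second moment is at most

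$$
K\sum_j\Big(\sum_{t\in I_j}\|y_t\|^2\Big)^2=O(bT)=o(T^2).
$$

The difference $TR_T-\sum_j\Xi_j$ involves only the at most $3J$ periods within distance one of some $t_j$. By the Cauchy–Schwarz inequality, it is $O(\sqrt{JT})=o(T)$. ∎

### B Proof of Theorem 1

Let $y(w)$ denote the entries revealed by a fixed assignment path $w$. Call two laws $P$ and $Q$ of the schedule *indistinguishable* if $y(w)$ has the same law under both for every $w$. For a stationary law, put $\kappa(P)=\sum_{|k|\le r}\mathbb E_P[\tau_0\tau_k]$.

**Lemma 2.** If $P$ and $Q$ are indistinguishable, the data have the same law under both, for every design.

Suppose further that both laws are stationary and ergodic with finite fourth moments, that Assumption 1 holds, and that $\hat v_T$ satisfies the condition of Definition 1 at $Q$-almost every schedule. Then, under $P$,
$$
\hat v_T-R_T\ge\kappa(P)-\kappa(Q)-o_P(1).
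$$

*Proof.* Given the schedule, the probability of a path $w$ is a product of the design's conditional probabilities. It is therefore a function $\pi(w,y(w))$ of the revealed entries. For any measurable set $A$,

$$
\mathbb P\big(W=w,\ y(w)\in A\big)=\mathbb E\big[\pi(w,y(w))\,I\{y(w)\in A\}\big]. \tag{7}
$$

The right side is the same under $P$ and $Q$. If the analysis also uses auxiliary randomness, apply this argument conditionally on it.

By the ergodic theorem, under either law the schedule is almost surely admissible, and $\kappa_T$ converges to the corresponding $\kappa$. Lemma 1(a), conservativeness and dominated convergence give

$$
\hat v_T-U_T\ge-\kappa(Q)-o_P(1)\qquad\text{under }Q .
$$

The left side is a function of the data, so the same statement holds under $P$. Under $P$ we also have $U_T-R_T=\kappa(P)+o_P(1)$. Adding the two proves the lemma. ∎

Now let $P$ be the law in Theorem 1, and let $C$ be feasible in (1). Let $Q$ be the stationary Gaussian law with the same mean and spectral density $F-C$.

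No path reveals two conflicting entries, so $y(w)$ has the same mean and covariance under both laws. They are thus indistinguishable. Both are ergodic, since a stationary Gaussian process whose spectral measure has no atoms is ergodic (Maruyama, 1949).

**Part (a).** Because $r\ge m$,

$$
\kappa(P)-\kappa(Q)=\sum_{|k|\le m}c^\top C_kc=c^\top C(0)c .
$$

Apply Lemma 2 and take the supremum over $C$.

**Part (b).** By unbiasedness, under either law,

$$
\operatorname{Var}(\hat\tau)=\mathbb E\operatorname{Var}(\hat\tau\mid\mathcal Y)+\operatorname{Var}(\bar\tau).
$$

The quantities $\operatorname{Var}(\hat\tau)$ and $\mathbb E\hat v_T$ are the same under $P$ and $Q$, and the bias of $\hat v_T$ under $Q$ is nonnegative. Hence, for $T>m$,

$$
\mathbb E_P\big[\hat v_T-T\operatorname{Var}(\hat\tau\mid\mathcal Y)\big]\ge T\big\{\operatorname{Var}_P(\bar\tau)-\operatorname{Var}_Q(\bar\tau)\big\}=\sum_{|k|\le m}\Big(1-\frac{|k|}T\Big)c^\top C_kc .
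$$

Let $T\to\infty$ and take the supremum over $C$. ∎

### C Proof of Theorem 2

**Step 1: The true moments are feasible.** The weight in (2) is $\mathcal F_{t+k}$-measurable and at most $\eta^{-2m-2}$. By successive conditioning, its mean given $\mathcal F_{t-m-1}$ is one. Inequality (6) with $q=k+m+1$ gives, uniformly in $k$,

$$
\mathbb E\big\{\widehat\Gamma_{aa'}(k)-\Gamma_{T,aa'}(k)\big\}^2\le K(k+m+1)/T .
$$

Let $\mathcal A_T$ be the event that all these errors, for $0\le k\le L$, are at most $\epsilon_T$ in absolute value. By Chebyshev's inequality and a union bound, $\mathbb P(\mathcal A_T^c)\le KL^2/(T\epsilon_T^2)\to0$.

On $\mathcal A_T$ we have $\Gamma_T\in\mathcal K_T$, and so $\hat v_T^*\ge U_T-\kappa_T$. Lemma 1(a) then shows that $\hat v_T^*$ is conservative.

**Step 2: Reduction to a deterministic program.** Define $\mathcal K_T'$ like $\mathcal K_T$, with $\Gamma_T$ in place of $\widehat\Gamma$ and $2\epsilon_T$ in place of $\epsilon_T$. On $\mathcal A_T$ we have $\mathcal K_T\subset\mathcal K_T'$. Therefore

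$$
\hat v_T^*-R_T\le x_T+o_P(1),\qquad x_T=\max_{\Gamma\in\mathcal K_T'}\sum_{|k|\le r}c^\top\{\Gamma_T(k)-\Gamma(k)\}c .
$$

No entry conflicts with itself, so the diagonal of $\Gamma(0)$ is bounded on $\mathcal K_T'$, uniformly in $T$. Positive semidefiniteness extends this bound to every entry of every $\Gamma(k)$.

**Step 3: Passage to the limit.** Within the given sequence of horizons, choose a subsequence along which $x_T$ tends to its upper limit and the maximizers converge at every lag. Their limit $\Gamma'$ is a positive semidefinite sequence. It agrees with $\lim\Gamma_T$ at all non-conflicting pairs.

The differences $C_k=\lim\Gamma_T(k)-\Gamma'(k)$ therefore define an element of $\mathcal C$. The spectral measure of $\Gamma'$ is $\mu-C(\omega)\,d\omega/2\pi$. This measure is positive semidefinite, and so is its absolutely continuous part. Thus $F-C\succeq0$ almost everywhere, and

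$$
\limsup x_T=c^\top C(0)c\le G(F).
$$

A Gaussian schedule with spectral density $F$ is almost surely admissible with spectrum $F$. The last claim follows from dominated convergence and Theorem 1(a). ∎

### D Proof of Theorem 3

Independent fair assignments with inverse probability weighting show that $V^*<\infty$. Let $P$ be the stated law. Fix a feasible $C$ with $\gamma=c^\top C(0)c\ge0$, and obtain $Q$ by replacing $F$ with $F-C$. These laws are indistinguishable.

**Step 1: The conditional variance under $Q$.** The factor $\pi$ in (7) depends only on the data. Given the data and $W=w$, the estimand is therefore Gaussian under $Q$, with variance

$$
v(w)=\min_x\mathbb E_Q\Big(\sum_tx_t^\top y_t-\bar\tau\Big)^2 .
$$

The minimum is over weights supported on the entries revealed by $w$. Consider any $w$ with $Tv(w)\le V^*+\gamma$. Let $x$ be a minimizer and put $S=\sum_tx_t^\top y_t$. The contribution of $\vartheta$ to $v(w)$ shows that

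$$
\Big\|\sum_tx_t-c\Big\|^2\le v(w)=O(1/T).
$$

Let $\tau^+=T^{-1}\sum_{t=1-2m}^{T+m}\tau_t$. Under both laws, it differs from $\bar\tau$ by $O(1/T)$ in $L^2$. The second moment of $S$ is the same under both laws, and $\operatorname{Cov}_P(y_s,y_t)-\operatorname{Cov}_Q(y_s,y_t)=C_{s-t}$. Hence

$$
\begin{aligned}
\mathbb E_Q(S-\tau^+)^2-\mathbb E_P(S-\tau^+)^2
&=\frac2T\Big(\sum_tx_t\Big)^{\!\top}C(0)c-\frac\gamma T+O(T^{-2})\\
&=\frac\gamma T+O(T^{-3/2}).
\end{aligned}
$$

Both expectations on the left are $O(1/T)$, so replacing $\tau^+$ by $\bar\tau$ changes each by $O(T^{-3/2})$. All these bounds are uniform in $w$.

The fixed path $w$ is a design and $S$ is an estimator, so $T\,\mathbb E_P(S-\bar\tau)^2\ge V^*-o(1)$. With $v_{\min}=\min_wv(w)$, we conclude that $\liminf Tv_{\min}\ge V^*+\gamma$.

**Step 2: Coverage.** We may assume $V^*+\gamma>0$. Conditioning on the data and applying Jensen's inequality gives

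$$
Q(\bar\tau\in\mathrm{CI}_T)\le\mathbb E_Q\Big[2\Phi\Big(\frac{|\mathrm{CI}_T|}{2\sqrt{v_{\min}}}\Big)-1\Big]\le2\Phi\Big(\frac{\mathbb E_Q|\mathrm{CI}_T|}{2\sqrt{v_{\min}}}\Big)-1 .
$$

The schedule is $Q$-almost surely admissible, so by Fatou's lemma the left side has lower limit at least $1-\alpha$. Lemma 2 gives $\mathbb E_Q|\mathrm{CI}_T|=\mathbb E_P|\mathrm{CI}_T|$. Taking the supremum over $C$ completes the proof. ∎

### E Proof of Proposition 1

Given the schedule and $\mathcal F_{t_j-1}$, the sum $\sum_{t\in I_j}e_t$ has mean zero. Therefore

$$
T\,\mathbb E\hat v_T^{\mathrm{pred}}=\sum_j\mathbb E\Big(\sum_{t\in I_j}e_t\Big)^2+\sum_j\mathbb E\Big(\sum_{t\in I_j}\tau_t-M_j\Big)^2 .
$$

The first sum equals $\sum_j\mathbb E\Xi_j=T\,\mathbb ER_T+O(J)$.

For the second, Fejér's theorem gives

$$
\sum_j\operatorname{Var}\Big(\sum_{t\in I_j}\tau_t\Big)=T\,c^\top F(0)c+o(T).
$$

By (6) and the boundedness of $F$, we have $\mathbb E(M_j-|I_j|\,\mathbb E\tau_0)^2\le Kb/(j-1)$ for $j\ge2$. For $j=1$, this quantity is $O(b^2)$. These terms sum to $O(b^2+b\log J)=o(T)$. The cross terms sum to $o(T)$ by the Cauchy–Schwarz inequality. ∎

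### F Proof of Theorem 4

Define $d_i$ by $d_i^\top y_t=\tau_{i,t}$, and let $\Delta=(d_1,\dots,d_N)$. Then $c=\Delta\mathbf 1/N$ and $\Delta^\top F_\lambda\Delta=\Omega$.

**Step 1: Upper bound.** Let $C$ be feasible for $F_\lambda$. Entries of different units never conflict, so $\Delta^\top C(\omega)\Delta$ is real and diagonal. By continuity, it is at most $\Omega(\omega)$ at every $\omega$. When $m=0$, it does not depend on $\omega$. In either case, $\Lambda=\Delta^\top C(0)\Delta$ meets the stated constraints, and $c^\top C(0)c=N^{-2}\operatorname{tr}\Lambda$.

**Step 2: A candidate solution.** Let $\Lambda$ meet the constraints and fix $\epsilon>0$. Let $C^0\in\mathcal C$ be the constant symmetric matrix whose only nonzero entries are $-(\Lambda_{ii}-\epsilon)/2$, at the positions pairing $Y_i(\mathbf 1)$ with $Y_i(\mathbf 0)$. Then $\Delta^\top C^0\Delta=\Lambda-\epsilon I$.

Write $F_\lambda=F+\lambda E$, where $E$ has a block of ones on each unit's potential outcomes and zeros elsewhere. If $m=0$, put $H=E$. If $m\ge1$, let $H(\omega)$ have ones at the diagonal positions of the potential outcomes, $\cos^2(\omega/2)$ at the positions pairing $Y_i(\mathbf 1)$ with $Y_i(\mathbf 0)$, and zeros elsewhere.

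Distinct potential outcomes of one unit in one period conflict. When $m\ge1$, so do $Y_{i,t}(\mathbf 1)$ and $Y_{i,t\pm1}(\mathbf 0)$. Hence $C=C^0+\lambda(E-H)$ lies in $\mathcal C$, and

$$
F_\lambda-C=F-C^0+\lambda H,\qquad c^\top C(0)c=N^{-2}\operatorname{tr}(\Lambda-\epsilon I).
$$

**Step 3: Feasibility.** The matrix $H(\omega)$ is positive semidefinite. Its kernel is spanned by the covariate coordinates, together with the $d_i$ when $\omega\in\mathcal W$.

In this basis, the restriction of $F-C^0$ to the kernel is block diagonal. Its blocks are the covariate spectrum and, when $\omega\in\mathcal W$, the matrix $\Omega(\omega)-\Lambda+\epsilon I$. The restriction is therefore positive definite.

Consider the compact set of pairs $(\omega,x)$ with $\|x\|=1$ and $x^*(F(\omega)-C^0)x\le0$. On this set, $x^*H(\omega)x$ is continuous and positive, so it is bounded away from zero. Thus $F-C^0+\lambda H\succeq0$ for all large $\lambda$. Letting $\epsilon\to0$ and optimizing over $\Lambda$ completes the proof. ∎

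### G Proof of Theorem 5

The upper bounds here and in Theorem 6 follow from a scalar relaxation of (1).

**Lemma 3.** For any spectrum $F$, let $\bar f$ and $\bar g$ be the averages over units of the spectra of $\tau_i$ and $\zeta_i$. Then
$$
N\,G(F)\le\sup\{p(0):\ p\in\mathcal P_m,\ -\bar g\le p\le\bar f\text{ almost everywhere}\}.
$$

*Proof.* Let $C$ be feasible. Two all-treated outcomes never conflict, and neither do two all-control outcomes. The corresponding diagonal entries of $C(\omega)$ therefore vanish.

Put $p_i=-2\operatorname{Re}C_{(i,\mathbf 1),(i,\mathbf 0)}$, which lies in $\mathcal P_m$. The quadratic form of $C$ equals $p_i$ in the direction of $\tau_i$ and $-p_i$ in the direction of $\zeta_i$. Since $C\preceq F$, the average $p=N^{-1}\sum_ip_i$ satisfies $-\bar g\le p\le\bar f$. Finally, $C$ vanishes across units, so $c^\top C(0)c=p(0)/N$. ∎

**No carryover.** Lemma 3 gives $NG(F)\le\min f$. For the converse, put $p=\min f$, and give $C$ the off-diagonal entry $-p/2$ within each unit. In the coordinates $(\zeta_i,\tau_i)$, the matrix $F-C$ is $\operatorname{diag}(g+p,\ f-p)$. This is positive semidefinite, and $c^\top C(0)c=p/N$.

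**First-order carryover.** Let $\gamma\ge0$ be the infimum in the theorem. Every $p\in\mathcal P_1$ can be written as

$$
p(\omega)=p(0)\cos^2(\omega/2)+p(\pi)\sin^2(\omega/2).
$$

The constraints $p\le f$ and $p(\pi)\ge-\nu$ imply $p(0)\le\gamma$. Lemma 3 then gives $NG(F)\le\gamma$.

For the converse, take $p=\gamma\cos^2(\omega/2)-\nu\sin^2(\omega/2)$, so that $-\nu\le p\le f$. For each unit, take independent stationary Gaussian processes $Z^0,Z^1,Z^2,Z^3$ with spectral densities $g-\nu$, $\nu+p$, $\nu$ and $f-p$. Define

$$
2Y'(1,1)=Z^0+Z^1+Z^3,\qquad 2Y'(0,0)=Z^0+Z^1-Z^3,
$$

$$
2Y'(0,1)=2Y'(1,0)=Z^0+Z^2 .
$$

Let $F'$ be the spectral density of this schedule. Within a unit, the entries of $4F$ and $4F'$ are as follows.

| Pair of histories | $4F$ | $4F'$ |
|---|---|---|
| $(1,1)$ with itself, or $(0,0)$ with itself | $g+f$ | $g+f$ |
| $(1,1)$ with $(0,0)$ | $g-f$ | $g-f+2p$ |
| A constant history with a switching history | $g$ | $g-\nu$ |
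| Two switching histories | $g$ | $g$ |

The second row changes only lags $0$ and $\pm1$, and the third changes only lag $0$. All the affected pairs conflict. Thus $C=F-F'$ is feasible, and $c^\top C(0)c=p(0)/N=\gamma/N$.

The ratio defining $\gamma$ equals $f(0)$ at $\omega=0$. Requiring it to be at least $f(0)$ at every other frequency gives (4). ∎

### H Proof of Theorem 6

**Step 1: The upper bound in (a).** Fix a schedule in $\mathcal S(\sigma,\delta)$. Any sequence of horizons has a subsequence along which the schedule has a spectrum $F$ and the time averages of $y_t$ converge.

Subtracting the limiting averages changes the spectral measure only at $\omega=0$. After this subtraction, the total spectral masses of $\tau_i$ and $\zeta_i$ are their limiting variances over time. Hence $\langle\bar f\rangle\le\delta^2$ and $\langle\bar g\rangle\le\sigma^2$.

Every $p$ in Lemma 3 is then feasible in (5), so $G(F)\le\Psi_m/N$. By Theorem 2, the excess of $\hat v_T^*$ is at most $\Psi_m/N+o_P(1)$ along the subsequence. Since the original sequence was arbitrary, this holds as $T\to\infty$.

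**Step 2: The lower bound in (a).** Let $p$ attain (5). Under $P$, let the $\tau_i$ and $\zeta_i$ be independent centered stationary Gaussian processes with spectral densities $p_+$ and $p_-$. Let all remaining entries be independent Gaussian white noise. Obtain $Q$ by exchanging $p_+$ and $p_-$.

Under both laws, $Y_i(\mathbf 1)$ and $Y_i(\mathbf 0)$ have spectral density $|p|/4$. Their cross-spectrum is $-p/4$ under $P$ and $p/4$ under $Q$. Since $p$ has degree at most $m$, the laws are indistinguishable. Moreover, $\kappa(P)-\kappa(Q)=p(0)/N$.

Under $P$, the schedule lies in $\mathcal S(\sigma,\delta)$ almost surely. Suppose a conservative estimator had worst-case excess below some $x<p(0)/N$. Dominated convergence would give $P(\hat v_T-R_T>x)\to0$, which contradicts Lemma 2.

**Step 3: Bounded schedules.** Under both laws, apply the map

$$
y\mapsto(1-\epsilon)\max\{-B,\min(y,B)\}
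$$

to every entry. This preserves stationarity, ergodicity and indistinguishability. As $B\to\infty$, all second moments converge to $(1-\epsilon)^2$ times their original values.

For large $B$, the transformed $P$ is therefore supported on bounded schedules in $\mathcal S(\sigma,\delta)$. The transformed difference $\kappa(P)-\kappa(Q)$ tends to $(1-\epsilon)^2p(0)/N$. Repeat Step 2, then let $B\to\infty$ and $\epsilon\to0$.

**Step 4: Part (b).** For $m=0$, the polynomial is constant, so $\Psi_0=\delta^2$.

For $m=1$, we use a two-level dual certificate of the kind familiar from the Markov moment problem (Krein and Nudelman, 1977). The function $\tan\theta-\theta$ increases from $0$ to $\infty$ on $(0,\pi/2)$, so $\theta$ is well defined. Put

$$
a_+=1+\frac{\pi-\theta}{\sin\theta}>0,\qquad a_-=\frac\theta{\sin\theta}-1>0 .
$$

Checking $p=1$ and $p=\cos\omega$ shows that every $p\in\mathcal P_1$ satisfies

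$$
p(0)=a_+\big\langle p\,I(|\omega|<\theta)\big\rangle-a_-\big\langle p\,I(|\omega|>\theta)\big\rangle .
$$

Consequently, $p(0)\le a_+\delta^2+a_-\sigma^2$ for every feasible $p$.

Now take $p^*=(\sigma^2-\delta^2)(\sec\theta\cos\omega-1)$. It is positive exactly on $|\omega|<\theta$, and

$$
\langle p_+^*\rangle=(\sigma^2-\delta^2)\frac{\tan\theta-\theta}{\pi}=\delta^2,\qquad
\langle p_-^*\rangle=\langle p_+^*\rangle-\langle p^*\rangle=\sigma^2 .
$$

So $p^*$ attains the bound, and $\Psi_1=p^*(0)$. The asymptotic formula follows from $\tan\theta-\theta\sim\theta^3/3$ and $\sec\theta-1\sim\theta^2/2$.

**Step 5: The upper bound in (c).** Let $p$ be feasible with $p(0)>0$. Since $\langle|p|\rangle\le2\sigma^2$, each Fourier coefficient is at most $2\sigma^2$ in absolute value. Hence $p(0)\le6m\sigma^2$ and $|p''|\le A$, where $A=4m^3\sigma^2$.

As $p'(0)=0$, we have $p\ge p(0)/2$ on $|\omega|\le\sqrt{p(0)/A}$. This interval lies in $[-\pi,\pi]$. It follows that

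$$
\delta^2\ge\frac{p(0)^{3/2}}{2\pi\sqrt A},\qquad\text{and so}\qquad p(0)\le(4\pi)^{2/3}m\,\sigma^{2/3}\delta^{4/3}\le6m\,\sigma^{2/3}\delta^{4/3}.
$$

**Step 6: The lower bound in (c).** Let $n=\lceil m/2\rceil$ and $\theta=(\delta/\sigma)^{2/3}/n\le1$. Using Jackson's kernel, set

$$
p(\omega)=\frac{n^3\sigma^2}2\,\varphi(\omega)(\cos\omega-\cos\theta),\qquad
\varphi(\omega)=\Big(\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\Big)^4\in[0,1].
$$

This cosine polynomial has degree $2n-1\le m$. Since

$$
\big\langle\varphi\,(1-\cos\omega)\big\rangle\le\frac2{n^4}\Big\langle\frac{\sin^2(n\omega/2)}{\sin^2(\omega/2)}\Big\rangle=\frac2{n^3},
$$

we have $\langle p_-\rangle\le\sigma^2$.

The positive part is supported on $|\omega|\le\theta$ and is at most $n^3\sigma^2\theta^2/4$. Thus $\langle p_+\rangle\le n^3\sigma^2\theta^3/(4\pi)\le\delta^2$, and $p$ is feasible. Finally, $1-\cos\theta\ge\theta^2/3$ gives

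$$
p(0)\ge\frac{n^3\sigma^2\theta^2}6=\frac n6\,\sigma^{2/3}\delta^{4/3}\ge\frac m{12}\,\sigma^{2/3}\delta^{4/3}. \qquad\blacksquare
$$
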